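\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\fr}{fr}
\DeclareMathOperator{\size}{size}
\DeclareMathOperator{\depth}{depth}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\eps}{\varepsilon}

\title{Sharp fixed-depth approximation rates for binary classification tasks in o-minimal structures using ReLU neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many weights a ReLU neural network of prescribed depth needs to approximate sets definable in an o-minimal expansion of the real field. For every even $L\geq12$, the characteristic function of every definable subset of $[-1/2,1/2]^n$ is approximated in $L^p$ to accuracy $\eps$ with $L$ hidden layers and $\eps^{-p/L-o(1)}$ non-zero weights. No extension assumption is made, and the bound is uniform over definable collections. For odd $L\geq27$, the same holds with $L-1+\gamma$ in place of $L$ in the exponent, where $\gamma=p/(p(n-2)+2)$ if $n\geq3$. The region above a paraboloid shows that the first exponent is optimal for all $p$, and that the second is optimal for $p\geq2$ among networks with polynomially bounded weights. In these ranges, the singularities of a definable set have no effect on the worst-case exponent.
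\end{abstract}

\section{Introduction}

A binary classification task without noise on $Q_n=[-1/2,1/2]^n$ is described by a set $A\subseteq Q_n$. One measure of its difficulty is the number of weights that a neural network needs to approximate $\chi_A$. Kinn and Petersen \cite{KP} proposed to study this quantity for sets definable in an o-minimal structure. Their main approximation theorem concerns finite unions of cylindrical cells whose boundary functions extend to the whole cube with bounded $C^m$ norm. It gives $L^p$ error $\eps$ with $\mathcal O(\eps^{-p(n-1)/m})$ weights and depth at most
\[
\lceil\log_2((\ell+1)n)\rceil+(3+\lceil\log_2m\rceil)(14+2m/n),
\]
where $\ell$ bounds the number of cells.

The extension assumption is restrictive: it fails for a disc, because of the vertical tangents. Moreover, definable sets have $C^m$-cell decompositions for every $m$. One therefore expects that the rate is limited by the depth of the network and not by smoothness. This paper asks for the best rate that a given depth achieves on all definable sets.

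\subsection{Our contribution}

Theorem \ref{thm:upper} removes the extension assumption for definable sets and gives an explicit exponent at every depth $L\geq26$ and every even depth $L\geq12$. Theorem \ref{thm:lower} shows that this exponent is optimal, except that a gap remains when $L$ is odd and $p<2$. The exponent is independent of the dimension at even depth, and depends on it at odd depth. As a consequence, the rate of \cite{KP} holds for all definable sets at depth $m/(n-1)+\mathcal O(1)$, which is optimal up to an absolute additive constant. Unlike \cite{KP}, we do not treat sets that are not definable.

To match the lower bound, a network cannot set aside even one layer for evaluating polynomials or for locating its input among the cells of $A$. We avoid the first cost by evaluating polynomials in the known digits of the input exactly, in the same layer that extracts a new digit. We avoid the second by running all candidate cells in parallel and discarding the wrong ones in the last layer. The correct candidate can only be identified on a grid that is coarser than the final resolution, and this grid does not resolve the singularities of $\partial A$. The geometric part of the proof closes this gap. On a grid of mesh $T$, and up to a total error of about $T^3$, a definable set is near its singular locus a cylinder over a planar set.

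\subsection{Related work}

The construction in \cite{KP} rests on the approximation of horizon functions by Petersen and Voigtlaender \cite{PV}. For analytic functions, rates with an exponent that grows with the depth are obtained in \cite{LSW}. Point and edge singularities are treated at growing depth in \cite{MOPS}.

Lower bounds obtained by counting affine pieces appear in \cite{Tel,SS,PV}. Gribonval, Kutyniok, Nielsen and Voigtlaender \cite{GKNV} showed that only every second layer increases the exponent in this count when size is measured by weights. We apply their observation along parabolas.

Several of our tools are classical. Digit extraction is used in \cite{BMM}, and Taylor expansions combined with step functions that fail on a small set are used in \cite{LSYZ}. Computing a function of a small integer sum in one layer is standard for threshold circuits \cite{SBKH}. Deriving derivative bounds from monotonicity goes back to the Yomdin--Gromov lemma, see \cite{PW}, and Lemma \ref{lem:graphs} is a simple case of the regular stratifications of \cite{KPaw,Fis}. For one hidden layer and $p=2$, the exponent $1/(n-1)$ is familiar from ridgelet expansions \cite{Can} and from ridge approximation of radial functions \cite{KLM}. Our treatment of the last layer combines a ridgelet expansion with Maurey's sampling argument, as in \cite{Bar}.

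\section{Notation and conventions...}

\emph{We always have $n\geq2$, $d:=n-1$ and $1\leq p<\infty$.}

\subsection{... concerning sets and maps}

We write $|E|$ for Lebesgue measure, $\partial E$ for the boundary and $\fr(E)=\overline E\setminus E$ for the frontier of $E$. Once a coordinate $x_\nu$ has been singled out, $\hat x$ is the tuple of the other coordinates.

An o-minimal expansion of the real field is fixed, and \emph{definable} means definable in it with real parameters. A \emph{definable collection} of sets or maps consists of the fibres of one definable set or map. We use the following facts from \cite{vdD} freely: $C^m$-cell decomposition, definable choice, the uniform bound on the number of connected components in a definable collection, and the inequalities $\dim\partial A<n$ and $\dim\fr(A)<\dim A$ for non-empty definable $A\subseteq\R^n$.

\subsection{... concerning neural networks}

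The conventions are those of \cite{KP}. The activation function is $\rho(x)=\max\{0,x\}$, only consecutive layers are connected, and the output layer is affine. The number of hidden layers is $\depth(\Phi)$. The number of non-zero weights, including biases, is $\size(\Phi)$, and their largest absolute value is $\|\Phi\|_{\max}$. A network of depth one is \emph{shallow}.

\subsection{... concerning constants}

The construction depends on a small number $\delta>0$ and a large integer $N$. Constants $C$ may depend on $n,p,L,\delta$ and on the definable collection at hand, but not on its member or on $N$. A quantity is \emph{bounded} if its absolute value is at most $C$, and \emph{moderate} if it is at most $N^C$. A \emph{digit} is an integer of absolute value at most $CN$. A \emph{moderate polynomial} has bounded degree, boundedly many variables and moderate coefficients. We write $X\lessapprox Y$ if $X\leq CN^{c\delta}Y$, where $c$ depends only on $n,p,L$.

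\section{Main results}

\begin{definition}
Let
\[
\gamma:=\begin{cases}2-2/p,& n=2\text{ and }p\geq2,\\[2pt] \dfrac{p}{p(n-2)+2},&\text{otherwise},\end{cases}
\qquad
\bar\gamma:=\begin{cases}\gamma,&p\geq2,\\[2pt] \dfrac{2}{p(n-1)},&p<2.\end{cases}
\]
Put $\alpha(L):=L$ for even $L$, and $\alpha(L):=L-1+\gamma$ for odd $L$.
\end{definition}

\begin{theorem}\label{thm:upper}
Let $L\geq12$ be even or let $L\geq27$ be odd. Let $\mathcal H$ be a definable collection of subsets of $Q_n$ and let $\kappa>0$. There are $C,s>0$ with the following property. For all $A\in\mathcal H$ and $0<\eps<1/2$, some ReLU neural network $\Phi:\R^n\to\R$ satisfies
\begin{enumerate}[label=(\roman*)]
\item $\|\Phi\|_{\max}\leq\eps^{-s}$,
\item $\depth(\Phi)=L$,
\item $\size(\Phi)\leq C\eps^{-p/\alpha(L)-\kappa}$,
\item $\|\Phi-\chi_A\|_{L^p(Q_n)}<\eps$.
\end{enumerate}
\end{theorem}

The lower bound holds for the single semi-algebraic cell
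\[
A^*:=\{x\in(-1/2,1/2)^n:\ nx_n>x_1^2+\dots+x_{n-1}^2\},
\]
which satisfies the extension assumption of \cite{KP} for every $m$.

\begin{theorem}\label{thm:lower}
Let $L,W\geq1$, and let $\Phi$ be a ReLU neural network with $\depth(\Phi)\leq L$ and $\size(\Phi)\leq W$.
\begin{enumerate}[label=(\roman*)]
\item If $L$ is even, then $\|\Phi-\chi_{A^*}\|_{L^p(Q_n)}^p\geq cW^{-L}$ with $c=c(n,p,L)>0$.
\item If $L$ is odd, $s,\kappa>0$ and $\|\Phi\|_{\max}\leq W^s$, then $\|\Phi-\chi_{A^*}\|_{L^p(Q_n)}^p\geq cW^{-(L-1+\bar\gamma)-\kappa}$ with $c=c(n,p,L,s,\kappa)>0$.
\end{enumerate}
\end{theorem}

The networks in \cite{KP} take values in $[0,1]$. One more layer achieves this, and we obtain the following comparison.

\begin{corollary}
Let $m\geq1$ and let $\mathcal H$ be a definable collection of subsets of $Q_n$. Every $\chi_A$ with $A\in\mathcal H$ is approximated in $L^p(Q_n)$ to accuracy $\eps$ by a network $\R^n\to[0,1]$ with polynomially bounded weights, size $\mathcal O(\eps^{-p(n-1)/m})$ and depth at most
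\[
\max\{13,\ m/(n-1)+3\}.
\]
For $A^*$, this size cannot be achieved at any depth smaller than $m/(n-1)-1$.
\end{corollary}

\begin{proof}
Use Theorem \ref{thm:upper} with the least even $L\geq12$ that exceeds $m/(n-1)$, and pass to $\rho(\Phi)-\rho(\Phi-1)$. Conversely, if depth $L$ suffices for $A^*$, then $2\lceil L/2\rceil\geq m/(n-1)$ by Theorem \ref{thm:lower}(i).
\end{proof}

Section \ref{sec:prelim} collects analytic tools, and Section \ref{sec:omin} contains what we need from o-minimality. Section \ref{sec:patches} decomposes definable sets into patches. Theorems \ref{thm:upper} and \ref{thm:lower} are proved in Sections \ref{sec:approx} and \ref{sec:lower}.

\section{Preliminaries}\label{sec:prelim}

\begin{lemma}\label{lem:mono}
Let $j\geq1$ and $f\in C^j((x-t,x+t))$. If $|f|\leq1$ and $f^{(j)}$ is monotone, then $|f^{(j)}(x)|\leq(4j/t)^j$.
\end{lemma}

\begin{proof}
Assume $f^{(j)}(x)\neq0$. On one side of $x$, the function $f^{(j)}$ has constant sign and modulus at least $|f^{(j)}(x)|$. The $j$-th difference of $f$ with step $t/(2j)$ on that side has modulus at least $(t/(2j))^j|f^{(j)}(x)|$ and at most $2^j$.
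\end{proof}

Let $0<\sigma<1$ and $0<\eta<1/2$. Placing cut points in geometric progression towards both ends, we divide $[0,1]$ into two \emph{outer pieces} of length $\eta$ and $\mathcal O(\sigma^{-1}\log(1/\eta))$ \emph{inner pieces}, each of length at most $\sigma$ times its distance from $\{0,1\}$. The affine image of this partition in an interval is the \emph{$(\sigma,\eta)$-graded partition} of that interval.

A \emph{sign class} of a finite list of polynomials is a maximal non-empty set on which each of them has constant sign in $\{-,0,+\}$. A list of $M\geq1$ polynomials of degree at most $D$ in $e$ variables has at most $C(e,D)M^e$ sign classes \cite{PR}. On digits, sign conditions can be tested with a margin.

\begin{lemma}\label{lem:margin}
Consider a condition $P\geq0$ or $P>0$ on tuples of boundedly many digits, where $P$ is a polynomial of bounded degree. There is a moderate polynomial that is $\leq0$ at the tuples satisfying the condition and $\geq1$ at all other tuples of digits.
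\end{lemma}

\begin{proof}
The requirement is a finite system of linear inequalities in boundedly many unknown coefficients, and its entries are moderate integers. It is solved by $-MP$, respectively $1-MP$, for large $M$. A minimal face of the solution polyhedron contains a point whose coordinates are zero or quotients of subdeterminants of the system. This point is moderate.
\end{proof}

We also use Rosenthal's inequality \cite{Ros}. If $p\geq2$ and $Y_1,\dots,Y_N$ are independent copies of $Y$, then
\begin{equation}\label{eq:ros}
\E\Big|\frac1N\sum_iY_i-\E Y\Big|^p\leq C_p\big(N^{-p/2}(\E Y^2)^{p/2}+N^{1-p}\,\E|Y|^p\big).
\end{equation}

The last tool is needed only at odd depth. Let $q(r)=\sum_{i=1}^d\sigma_ir_i^2$ with $\sigma_i\in\{\pm1\}$. For $(r,w)\in\R^d\times\R$ and $a\in\R^d$, put
\[
u:=w-q(r),\qquad \ell_a:=u+q(r-a),\qquad B:=[-1,1]^d\times[-4d,4d].
\]
The function $\ell_a$ is affine in $(r,w)$. Let $\mathcal S_0$ be the space of real Schwartz functions on $\R$ whose Fourier transform lies in $C_c^\infty(\R\setminus\{0\})$. Derivatives of negative order are antiderivatives taken in $\mathcal S_0$.

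\begin{lemma}\label{lem:ridge}
Let $\beta\in C_c^\infty(\R^d)$ be real and let $\psi\in\mathcal S_0$. For $0<\tau\leq1$ there are $\phi_{\tau,a}\in\mathcal S_0$, depending continuously on $a$, such that
\[
\beta(r)\psi(u/\tau)=\tau^{-d/2}\int_{\R^d}\phi_{\tau,a}(\ell_a/\tau)\,da
\]
and $|\phi_{\tau,a}^{(l)}(s)|\leq C_{l,K}(1+|a|)^{-K}(1+|s|)^{-K}$ for all $l\in\Z$ and $K\geq0$. For $a\notin\operatorname{supp}\beta$, the bound holds with an additional factor $\tau^K$.
\end{lemma}

\begin{proof}
For $\lambda\neq0$, convolution with $|\lambda|^{d/2}e^{i\lambda q}$ is the Fourier multiplier $c_\pm e^{-iq(\xi)/(4\lambda)}$, where $c_\pm\neq0$ depends on $\lambda$ only through its sign. Define $b_\lambda$ by $\widehat{b_\lambda}=c_\pm^{-1}e^{iq/(4\lambda)}\widehat\beta$. Then
\[
\beta(r)=|\lambda|^{d/2}\int b_\lambda(a)e^{i\lambda q(r-a)}\,da .
\]
Write $\psi(s)=\int\psi_0(\lambda)e^{i\lambda s}d\lambda$. The claimed identity follows if $\phi_{\tau,a}(s)$ is the real part of
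\[
\int\psi_0(\lambda)|\lambda|^{d/2}\,b_{\lambda/\tau}(a)\,e^{i\lambda s}\,d\lambda .
\]
For $\lambda\in\operatorname{supp}\psi_0$, the function $e^{i\tau q/(4\lambda)}\widehat\beta$ and each of its $\lambda$-derivatives stay in a bounded subset of Schwartz space, uniformly in $\tau$. This gives the bounds. For the last claim, expand the exponential in $\tau$ to order $K$. Every term other than the remainder contributes a derivative of $\beta$ at $a$, which is zero.
\end{proof}

\section{O-minimal structures}\label{sec:omin}

\emph{In this section, the given set or map ranges over a definable collection, and all constants are uniform.} The objects in Lemmas \ref{lem:graphs} and \ref{lem:local} depend definably on the parameter of the collection. Indeed, they are obtained from first-order conditions and from cell decompositions in which the parameter coordinates come first.

\subsection{Local structure of definable sets}

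The first lemma is well known, see \cite{YC}.

\begin{lemma}\label{lem:cover}
Let $Y\subseteq\R^n$ be definable with $\dim Y\leq e$, and let $0<h\leq t$. The intersection of $Y$ with a ball of radius $t$ is covered by $C(t/h)^e$ balls of radius $h$. Hence the points of such a ball within distance $h$ of $Y$ have measure at most $Ct^eh^{n-e}$.
\end{lemma}

\begin{proof}
Take a generic translate of the grid of mesh $h/n$, so that $Y$ misses all faces of codimension greater than $e$. For each closed cube that meets $Y$ and the ball, choose a minimal face that meets $Y$. This face contains a whole connected component of the intersection of $Y$ with its affine span. There are at most $C(t/h)^e$ such spans, and each contributes boundedly many components.
\end{proof}

\begin{lemma}\label{lem:graphs}
Let $Y\subseteq Q_n$ be definable with $\dim Y\leq e$, where $1\leq e<n$, and let $m\geq2$. Apart from a set of dimension less than $e$, the set $Y$ is a disjoint union of boundedly many relatively open subsets $\Gamma$ of the following kind. After a permutation of coordinates, $\Gamma$ is the graph of a definable $C^m$ map $\varphi$ on a connected open set $V\subseteq\R^e$. For $\xi\in V$ and multi-indices with $1\leq|\mathbf k|\leq m$,
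\begin{equation}\label{eq:reg}
|\partial^{\mathbf k}\varphi(\xi)|\leq C\dist(\xi,\partial V)^{1-|\mathbf k|},\qquad
\dist\big((\xi,\varphi(\xi)),\fr(\Gamma)\big)\leq C\dist(\xi,\partial V).
\end{equation}
\end{lemma}

\begin{proof}
Outside a set of dimension less than $e$, the set $Y$ is locally an $e$-dimensional $C^1$ manifold. Partition this manifold according to the first coordinate $e$-plane onto which the tangent space projects with maximal Jacobian. Decompose each part into cells, putting the coordinates of that plane first. The projection is a local diffeomorphism of $Y$ at these points. So the $e$-dimensional cells are graphs over open cells and are open in $Y$. By Cramer's rule, their first partial derivatives are bounded by $1$.

Choose finitely many unit vectors $v$ such that, for each $j<m$, the operators $\partial_v^j$ span all derivatives of order $j$. Pass to the open cells $V$ of a finer decomposition, on which $\varphi$ is $C^{m+1}$ and the functions $\partial_v^{j+1}f$, $j<m$, have constant sign for each entry $f$ of $D\varphi$. Lemma \ref{lem:mono}, applied on segments in $V$, gives the first estimate. For the second, lift the segment from $\xi$ to a nearest point of $\partial V$. The lift is Lipschitz and ends in $\fr(\Gamma)$.
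\end{proof}

\begin{lemma}\label{lem:local}
Let $A\subseteq Q_n$ be definable and let $m\geq2$. There is a non-empty closed definable set $Z\subseteq Q_n$ with $\dim Z\leq n-2$ and the following property. If $a\in\R^n$ and $\Delta:=\dist(a,Z)>0$, then on each open ball about $a$ of radius at most $\Delta/C$,
\begin{equation}\label{eq:local}
\chi_A=c_0+\sum_ic_i\,\chi_{\{x_{\nu_i}>\varphi_i(\hat x)\}}\quad\text{almost everywhere}.
\end{equation}
The number of terms and the integers $c_i$ are bounded. The graph of each $\varphi_i$ lies in $\partial A$ and meets the ball. On the projection of the ball, $\varphi_i$ is defined and $|\partial^{\mathbf k}\varphi_i|\leq C\Delta^{1-|\mathbf k|}$ for $1\leq|\mathbf k|\leq m$.
\end{lemma}

\begin{proof}
Apply Lemma \ref{lem:graphs} to $\partial A$ with $e=n-1$, and let $Z:=\{0\}\cup(\partial A\setminus\bigcup_i\Gamma_i)$. The graphs $\Gamma_i$ are disjoint and open in $\partial A$, so $Z$ is closed and contains their frontiers. The jump $c_i\in\{0,\pm1\}$ of $\chi_A$ across $\Gamma_i$ is locally constant along $\Gamma_i$, hence constant.

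Sum over the graphs that meet the ball. By \eqref{eq:reg}, the domain of each contains the projection of the ball, at distance at least $\Delta/C$ from its boundary. This gives the derivative bounds. The difference between $\chi_A$ and the sum is almost everywhere constant near each point of the ball, and therefore on the ball.
\end{proof}

\subsection{Piecewise polynomial approximation}

\begin{lemma}\label{lem:table}
Let $F:Q_e\to[-1,1]^{e'}$ be definable and let $0<\kappa\leq1$. For every $0<\eta<1/2$ there are a list of at most $C\eta^{-\kappa}$ polynomials of degree at most $C$ and a map $\widetilde F$ such that
\begin{enumerate}[label=(\roman*)]
\item on each sign class of the list, $\widetilde F$ is a polynomial map of degree at most $C$ with coefficients bounded by $\eta^{-C}$,
\item $|\widetilde F-F|\leq\eta$ outside a set of measure at most $\eta$.
\end{enumerate}
The constant $C$ depends only on $\kappa$ and on the collection.
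\end{lemma}

\begin{proof}
We use induction on $e$, the case $e=0$ being trivial. Write $x=(x',x_e)$ and fix $m\geq4/\kappa$. By cell decomposition, boundedly many definable functions of $x'$ cut $[-1/2,1/2]$ into intervals, inside which the components of $F(x',\cdot)$ are $C^m$ with monotone derivatives up to order $m$. Discard the intervals shorter than $\eta$. Give the others their $(\eta^{\kappa/4},\eta)$-graded partitions and discard the outer pieces. In total, we lose measure at most $C\eta$.

Let $[b,b^+)$ be an inner piece. Its distance from the ends of its interval is at least $\eta^2$. By Lemma \ref{lem:mono} and Taylor's theorem, on this piece
\[
\Big|F(x)-\sum_{i<m}c_i(x')(x_e-b(x'))^i\Big|\leq C\eta,\qquad |c_i|\leq C\eta^{-2m}.
\]
Thus, outside the discarded set, $F$ is within $C\eta$ of a sum of at most $C\eta^{-\kappa/2}$ terms
\begin{equation}\label{eq:term}
\chi_{[b(x'),b^+(x'))}(x_e)\sum_{i<m}c_i(x')(x_e-b(x'))^i ,
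\end{equation}
where we put $c_i(x')=0$ if the interval was discarded. The maps $(b,b^+,(\eta^{2m}c_i)_i)$ belong to one bounded definable collection, whose parameters include $\eta$ and the relative position of the piece.

Apply the induction hypothesis to each of these maps, with accuracy $\eta^{C_0}$ and exponent $\kappa/(2eC_0)$, where $C_0:=2m+2$. Substitute the approximations in \eqref{eq:term}. This changes the sum by at most $C\eta$ outside a set of measure $C\eta$. The list belonging to one term has at most $C\eta^{-\kappa/2}$ members and sign classes. For each of these classes, add the polynomials $x_e-\tilde b(x')$ and $x_e-\tilde b^+(x')$ to the list. The union of all lists has at most $C\eta^{-\kappa}$ members, and every term is polynomial on its sign classes. Finally, replace $\eta$ by $\eta/C$.
\end{proof}

\section{Patches}\label{sec:patches}

\emph{Fix $k\geq1$ and divide $Q_n$ into grid cubes of side $T:=N^{-k}$.}

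\begin{definition}
A \emph{type} is a tuple $(\nu,e,t,\omega)$ with $1\leq\nu\leq n$, $1\leq e\leq d$, $N^{-C}\leq t\leq CT$ and $T^2\leq\omega\leq1$. A \emph{patch} of this type on a grid cube $Q$ is a set
\[
E=\{x\in P:\ z(x)>t\omega\,g(y(x)/t)\},\qquad P=\{x\in Q:\ \|y(x)\|_\infty\leq t,\ l_j(x)\leq0\text{ for all }j\}.
\]
Here $y:\R^n\to\R^e$ and $z-x_\nu$ are affine and independent of $x_\nu$, the $l_j$ are boundedly many affine functions, and $g$ is a polynomial of bounded degree. The gradients of the $l_j$ and of the components of $y$ have length at least $1/C$. The coefficients of $y$, $z-x_\nu$, $l_j$ and $g$ are bounded, and form the \emph{datum} of the patch.
\end{definition}

The projection $\widehat P$ of $P$ along the $\nu$-th axis satisfies
\begin{equation}\label{eq:proj}
|\widehat P|\leq CT^{n-2}t .
\end{equation}
The curvature of the graph that bounds the patch is at most $C\omega/t$. Part (ii) below may therefore be read as a bound on the total curvature.

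\begin{proposition}\label{prop:patches}
Let $A\in\mathcal H$ and $K\geq1$, and let $N$ be large. There is an index set $I$ with $\#I\lessapprox1$, and for each $i\in I$ a bounded integer $c_i$, a type $(\nu_i,e_i,t_i,\omega_i)$ and a map $F_i$ on $Q_n$, as follows. The $F_i$ belong to a bounded definable collection that is independent of $A$ and $N$. Each value of $F_i$ consists of a bit and a vector, which is the datum of a patch of the $i$-th type if the bit is $1$.

Choose any point $a_Q$ in each grid cube $Q$. Let $\mathcal Q_i$ be the set of cubes for which $F_i(a_Q)$ has bit $1$, and let $E_{i,Q}$ be the corresponding patch on $Q$. Then
\begin{enumerate}[label=(\roman*)]
\item $\chi_A=\sum_ic_i\sum_{Q\in\mathcal Q_i}\chi_{E_{i,Q}}$ outside a set of measure $\lessapprox T^3+N^{-K}$, where the term $T^3$ can be omitted if $n=2$,
\item $\omega_i\cdot\#\mathcal Q_i\lessapprox T^{2-n}$ for every $i\in I$.
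\end{enumerate}
\end{proposition}

\begin{proof}
Take $m\geq K/\delta$, and let $Z$ be given by Lemma \ref{lem:local} with smoothness $m+1$. Put $R:=N^\delta T$ and write $a=a_Q$. Call $Q$ \emph{far} if $\Delta:=\dist(a,Z)\geq R$, and \emph{near} otherwise.

\emph{Step 1: far cubes.} Use \eqref{eq:local} on the ball of radius $nT$ about $a$, which contains $Q$. Replace each $\varphi_i$ by its Taylor polynomial of degree $m$ at $\hat a$. The remainder is at most $CT(T/\Delta)^m$, so the functions change on a subset of $Q$ of measure at most $CT^nN^{-K}$.

Each non-constant term is now a multiple of the characteristic function of a patch. We take $y=\hat x-\hat a$ and $t=T$, absorb the affine part of the Taylor polynomial into $z$, and let $\omega$ be the power of $2$ in $[T/\Delta,2T/\Delta)$. A cube carrying such a patch lies within $CT/\omega$ of $Z$ and within $CT$ of $\partial A$. Applying Lemma \ref{lem:cover} to $Z$ and then to $\partial A$ bounds the number of these cubes by
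\[
C(T/\omega)^{2-n}\omega^{1-n}=CT^{2-n}/\omega .
\]
The constant term is represented by a patch with $z=x_\nu+1$, $g=0$ and $\omega=T^2$. Thus (ii) holds for all patches on far cubes.

\emph{Step 2: near cubes are almost cylinders.} By Lemma \ref{lem:cover}, the number of near cubes is at most $CR^2T^{-n}\lessapprox T^{2-n}$. So (ii) will hold for their patches with $\omega=1$.

Suppose that $n\geq3$, and apply Lemma \ref{lem:graphs} to $Z$ with $e=n-2$. Let $Z'$ be the union of the lower-dimensional remainder and the frontiers of the graphs, so that $\dim Z'\leq n-3$. Discard the cubes with $\dist(a,Z')\leq C_1R$, where $C_1$ is a large constant. Their total measure is at most $CR^3$.

For every other near cube, take the first graph that has a point within $R$ of $a$. Write it as $x''=\varphi(x')$, where $x'\in V\subseteq\R^{n-2}$ and $x''\in\R^2$. By \eqref{eq:reg} and the choice of $C_1$, we have $a'\in V$ and $\Delta_Q:=\dist(a',\partial V)\geq nR$. Moreover, $v:=x''-\varphi(x')$ satisfies $|v|\leq CR$ on $Q$. Define
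\[
\pi(x):=x''-D\varphi(a')(x'-a'),\qquad S:=\{\zeta\in\R^2:(a',\zeta)\in A\}.
\]
We claim that $\chi_A(x)=\chi_S(\pi(x))$ on these cubes, outside a set of total measure $CR^3$. It suffices to treat the cubes assigned to one graph. We compare
\[
\chi_A(x',\varphi(x')+v),\qquad \chi_A(a',\varphi(a')+v),\qquad \chi_A(a',\pi(x)).
\]
If the first two values differ, then $x'$ is within $nT$ of the boundary of $\{\xi\in V:(\xi,\varphi(\xi)+v)\in A\}$. These sets form a definable collection. So for fixed $v$, such $x'$ have measure at most $CT$. The map $x\mapsto(x',v)$ preserves measure, and the total is at most $CR^2T$.

By \eqref{eq:reg}, the points $\varphi(a')+v$ and $\pi(x)$ are at distance at most $CT^2/\Delta_Q$. If the last two values differ, then $\pi(x)$ is within this distance of $\partial S$. By Lemma \ref{lem:cover} in the plane, this happens on a subset of $Q$ of measure at most $C|Q|T/\Delta_Q$. For $h\geq R$, the cubes with $\Delta_Q\leq h$ have total measure at most $CR^2h$, since on them $|v|\leq CR$ and $\dist(x',\partial V)\leq2h$. Summing over dyadic $h$ gives $CR^2T\log N\leq CR^3$, which proves the claim.

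If $n=2$, take $\pi(x)=x$ and $S=A$. This step then causes no error.

\emph{Step 3: the planar section.} The set $\pi(Q)$ lies in a square with centre $\pi(a)$ and side $CT$. The sections $S$ form a definable collection, and Lemma \ref{lem:local} assigns to each a finite set $Z_S$ of bounded cardinality. Cut both sides of the square at the coordinates of the points of $Z_S$, and give every resulting interval its $(N^{-\delta},N^{-K})$-graded partition. This divides the square into $\lessapprox1$ rectangles. Discard those that have an outer piece as a side, and those of diameter less than $TN^{-K}$. Their preimages in $Q$ have measure $\lessapprox T^nN^{-K}$.

A remaining rectangle $\Pi$ has diameter at most $2N^{-\delta}\dist(\Pi,Z_S)$. Let $b$ be its centre, and let $t$ be the least power of $2$ that exceeds its diameter. Apply \eqref{eq:local} to $S$ on the disc of radius $t$ about $b$, and replace the graphs by their Taylor polynomials of degree $m$. This again affects a subset of $Q$ of measure at most $CT^nN^{-K}$.

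Each term, restricted to $\Pi$ and pulled back by $\pi$, gives a patch with $e=1$ and $\omega=1$. For example, for a graph over the first axis we take $y=\pi_1(x)-b_1$, and $z$ is $\pi_2(x)$ minus the affine part of the Taylor polynomial. The $l_j$ express that $\pi(x)\in\Pi$. For $j\geq2$, the coefficient of $(y/t)^j$ is at most $Ct^j\dist(b,Z_S)^{1-j}\leq Ct$, as required. The constant term is represented with $z=x_\nu+1$ and $g=0$.

\emph{Step 4: the index set.} An index records the case (far or near), the chosen graph of $Z$, the position of the rectangle, the term of \eqref{eq:local}, its coefficient, and the type. Hence $\#I\lessapprox1$. Let $F_i(a)$ record whether the construction at $a$ produces a patch with index $i$, together with its datum, or zero if there is none. The construction refers to $Q$ only through $a$. It is definable in $a$, in the parameter of $A$, in the real numbers $T,R,N^{-K},t,\omega$, and in the relative positions of four cut points. So the $F_i$ lie in one definable collection.
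\end{proof}

\section{ReLU neural network approximation of definable sets}\label{sec:approx}

\subsection{Exact arithmetic in one layer}

An \emph{admissible term} is an expression $yP(\mathbf i,\lfloor\zeta\rfloor)$, where $P$ is a moderate polynomial, $\mathbf i$ is a tuple of digits, $y$ is a moderate real number and $|\zeta|\leq CN$. It may involve several known digits, but only one new digit and one real factor.

\begin{lemma}\label{lem:layer}
For a moderate polynomial $P$ and $0<\eta<1/2$, there is a shallow network with at most $CN$ neurons and weights bounded by $N^C/\eta$, whose output at $(\mathbf i,\zeta,y)$
\begin{enumerate}[label=(\roman*)]
\item equals $yP(\mathbf i,\lfloor\zeta\rfloor)$ for inputs as above with $\dist(\zeta,\Z)\geq\eta$,
\item has modulus at most $N^C|y|$ for all real inputs.
\end{enumerate}
The constant $C$ does not depend on $\eta$.
\end{lemma}

\begin{proof}
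Let $D=\deg P$, and let $\mathbf v$ range over the vectors with entries in $\{0,\dots,D\}$. For $l\leq D$, the powers $(\mathbf v\cdot\mathbf i+j)^l$ span the forms of degree $l$ in $(\mathbf i,j)$. Indeed, a linear functional that annihilates them defines a polynomial in $\mathbf v$ of degree at most $D$ that vanishes on this grid. Hence
\[
P(\mathbf i,\lfloor\zeta\rfloor)=\sum_{\mathbf v}P_{\mathbf v}(\mathbf v\cdot\mathbf i+\lfloor\zeta\rfloor)=\sum_{\mathbf v}P_{\mathbf v}(\lfloor\mathbf v\cdot\mathbf i+\zeta\rfloor)
\]
with moderate univariate polynomials $P_{\mathbf v}$. For $|s|\leq CN$, the step function $P_{\mathbf v}(\lfloor s\rfloor)$ is a combination, with moderate coefficients, of at most $CN$ functions $\chi_{\{s\geq j\}}$, $j\in\Z$. Replace $y\chi_{\{s\geq j\}}$ by
\[
\rho(y+M(s-j))-\rho(M(s-j)),\qquad M=N^C/\eta .
\]
This expression is exact if $|s-j|\geq\eta$ and $|y|\leq M\eta$, and its modulus never exceeds $|y|$.
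\end{proof}

Below, $[\zeta]$ denotes a rounding $\lfloor\zeta+\vartheta\rfloor$ with an offset $\vartheta\in[0,1)$, so that $|\zeta-[\zeta]|\leq1$. Vectors are rounded coordinatewise.

\begin{lemma}\label{lem:poly}
Let $f(\mathbf i,v)$ be a moderate polynomial. Consider inputs for which $v$ is bounded and the coefficients of $f(\mathbf i,\cdot)$ of degree at least two have modulus at most $M$. On these inputs, $f$ is within $CMN^{-2}$ of a sum of boundedly many admissible terms in which $y$ and $\zeta$ are affine in $v$. The offsets may be chosen arbitrarily.
\end{lemma}

\begin{proof}
The part of $f$ that is affine in $v$ is already such a sum. Write every other monomial in $v$ as a fixed combination of powers $s^l$ of linear forms $s=s(v)$. Replace $s^l$ by its tangent line at $[Ns]/N$, which causes an error of at most $CN^{-2}$.
\end{proof}

\subsection{Approximating quadrics with one layer}

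\begin{proposition}\label{prop:shallow}
Let $q$ and $B$ be as in Section \ref{sec:prelim}, and let $\mu$ be a finite Borel measure on $[-1,1]^d$. There is a shallow network $\Psi$ without output bias, with at most $CN\log N$ neurons and moderate weights, such that
\[
\int_B|\Psi-\chi_{\{u>0\}}|^p\,dw\,d\mu(r)\leq C(\log N)^CN^{-\gamma}\mu([-1,1]^d).
\]
The constants do not depend on $\mu$.
\end{proposition}

\begin{proof}
We may assume that $\mu$ is a probability measure. The definition of $\gamma$ gives
\begin{equation}\label{eq:gamma}
\gamma<2,\qquad \gamma\big(1+(d-1)p/2\big)\leq p/2,\qquad \gamma dp/2\leq p-1\quad\text{if }p\geq2 .
\end{equation}
For $d\geq2$, the last inequality is equivalent to $(p-2)(p(d-2)+2)\geq0$.

Let $H$ be the convolution of the Heaviside function with a real even Schwartz function whose Fourier transform has compact support and equals $1$ near zero. Then $\psi(u):=H(2u)-H(u)$ lies in $\mathcal S_0$. Let $\tau_0$ be the power of $2$ in $(N^{-\gamma}/2,N^{-\gamma}]$. Summing over powers of $2$, we have
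\[
H(u/\tau_0)=H(u)+\sum_{\tau_0<\tau\leq1}\psi(u/\tau),\qquad \int_\R|H(u/\tau_0)-\chi_{\{u>0\}}|^p\,dw\leq C\tau_0 .
\]
It suffices to approximate each of these $\mathcal O(\log N)$ summands with $CN$ neurons so that the $p$-th power of the error is at most $C\tau_0(\log N)^C$.

Let $\Lambda(s)=\max\{0,1-|s|\}$, which is a combination of three ReLU neurons. Apply Lemma \ref{lem:ridge} with $\beta=1$ on $[-1,1]^d$. Successive piecewise linear interpolation on the grids $2^{-j}\Z$, $j\geq0$, gives
\[
\phi_{\tau,a}(s)=\sum_{j\geq0}\sum_{i\in\Z}c_{j,i}(a)\Lambda(2^js-i),\qquad |c_{j,i}(a)|\leq C_K4^{-j}(1+|a|)^{-K}(1+2^{-j}|i|)^{-K}.
\]
Omit the terms in which $|a|$, $2^j$ or $2^{-j}|i|$ exceeds a sufficiently large power of $N$. This changes $\psi(u/\tau)$ by at most $N^{-2}$. Sample $(a,j,i)$ from the remaining terms with density proportional to $|c_{j,i}(a)|$. The truncated function then equals $\tau^{-d/2}\E Y$, where $Y$ is a bounded multiple of $\Lambda(2^j\ell_a/\tau-i)$. Moreover,
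\[
\int_\R\E|Y|\,dw\leq C\tau,\qquad \E|Y|\leq C\int(1+|a|)^{-K}\big(1+|u+q(r-a)|/\tau\big)^{-2}\,da .
\]
Approximate $\E Y$ by the mean of $N$ independent copies. Let $\mathcal E_\tau$ be the expected integral of the $p$-th power of the resulting error in $\tau^{-d/2}\E Y$.

If $p\leq2$, the variance bound and Jensen's inequality give $\mathcal E_\tau\leq C(\tau^{1-d}/N)^{p/2}$. This is at most $C\tau_0$ by \eqref{eq:gamma}.

Let $p>2$. For large $K$, consider the image of $(1+|a|)^{-K}da$ under $a\mapsto q(r-a)$. Its density is bounded by a $d$-fold convolution of functions $C|s|^{-1/2}(1+|s|)^{-2}$. It is therefore at most $C|s|^{-1/2}$ if $d=1$, and at most $C(1+\log_+(1/|s|))$ if $d\geq2$. Consequently,
\[
\E Y^2\leq C\tau(|u|+\tau)^{-1/2}\quad(d=1),\qquad \E Y^2\leq C\tau\log N\quad(d\geq2).
\]
Integrating \eqref{eq:ros} over $B$ yields
\[
\mathcal E_\tau\leq CN^{1-p}\tau^{1-dp/2}+C(\log N)^CN^{-p/2}\cdot\begin{cases}1+\tau^{1-p/4},&d=1,\\ \tau^{-(d-1)p/2},&d\geq2.\end{cases}
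\]
By \eqref{eq:gamma}, this is at most $C\tau_0(\log N)^C$ for $\tau_0\leq\tau\leq1$.

Finally, $H(u)$ is smooth. On $B$ it is a trigonometric series with rapidly decaying coefficients. Cut off the profile of each plane wave outside its range on $B$ and expand it in hat functions as above. This writes $H(u)=\E Y$ on $B$, where $Y$ is a bounded multiple of $\Lambda$ composed with an affine function. After the same truncation, sampling gives an expected error of at most $CN^{-p/2}\leq C\tau_0$. For each summand, fix a sample whose error does not exceed its expectation.
\end{proof}

\subsection{Proof of Theorem \ref{thm:upper}}

Let $J:=\lfloor L/2\rfloor$ and
\[
j:=\begin{cases}0,&L\text{ even},\\2,&L\text{ odd},\ n\geq3,\\3,&L\text{ odd},\ n=2,\end{cases}\qquad k:=J-j-2 .
\]
For odd $L$ we have $\gamma\leq j-1$. For $n\geq3$ we have $T^3\leq N^{-\alpha(L)}$, because $3(J-2)\geq2J$ for $J\geq6$ and $3(J-4)\geq2J+1$ for $J\geq13$. Apply Proposition \ref{prop:patches} with $K=L+2$. The sum of patches has modulus $\lessapprox1$. So the $p$-th power of its $L^p$ distance from $\chi_A$ is $\lessapprox N^{-\alpha(L)}$.

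\paragraph{Step 1: branches.}
Apply Lemma \ref{lem:table} to each $F_i$, with accuracy $N^{-K_1}$ and exponent $\delta/K_1$ for a large constant $K_1$. The exceptional sets have total measure less than $T^n$. Hence there is $\theta\in[0,T)^n$ such that all the points $a_Q:=(\text{lower corner of }Q)+\theta$ avoid them.

Replace each datum $F_i(a_Q)$ by its approximation. The result is again a patch of the same type. The functions defining it change by at most $N^{C-K_1}$, and each has a partial derivative that is constant and bounded away from zero. For large $K_1$, the patches therefore change by total measure at most $N^{-K}$.

A \emph{branch} consists of an index $i$ and a sign class of the list belonging to $F_i$. There are $\lessapprox1$ branches. Fix one of them, with type $(\nu,e,t,\omega)$. Let $\mathcal Q$ be the set of cubes $Q\in\mathcal Q_i$ for which $a_Q$ lies in the sign class. The point $a_Q$ is an affine function of the first $k$ base-$N$ digits of the coordinates of $x+(1/2,\dots,1/2)$, for $x\in Q$. On $\mathcal Q$, the datum is thus given by moderate polynomials in these digits. Membership in $\mathcal Q$ is a conjunction of $\lessapprox1$ polynomial inequalities in them, one of which says that the approximate bit is at least $1/2$.

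Put $X:=\bigcup_{Q\in\mathcal Q}P_Q$, $E:=\bigcup_{Q\in\mathcal Q}E_{i,Q}$ and $f(y):=t\omega g(y/t)$. We construct a network $\Phi_E$ of depth $L$ with moderate weights such that
\begin{equation}\label{eq:goal}
\size(\Phi_E)\lessapprox N,\qquad \|\Phi_E-\chi_E\|^p_{L^p(Q_n)}\lessapprox N^{-\alpha(L)} .
\end{equation}

\paragraph{Step 2: architecture.}
A \emph{stage} is a hidden layer with $\lessapprox N$ neurons, together with $\lessapprox1$ affine combinations of them, its \emph{registers}. The next stage reads only these registers. Between two stages we insert a narrow layer that stores $\rho(y)$ and $\rho(-y)$ for every register $y$. Thus $J$ stages use $2J-1$ layers and $\lessapprox N$ weights. By Lemma \ref{lem:layer}, a stage can compute sums of admissible terms in the previous registers. It also passes on $x$ and all earlier registers.

Let $\eta=N^{-K_2}$, with $K_2$ chosen at the end. Stages $1,\dots,k+1$ extract the first $k+1$ digits of each coordinate. The arguments of these floor functions are within $\eta$ of $\Z$ on a set of measure at most $C\eta$. For each later rounding in turn, choose the offset so that $\dist(\zeta+\vartheta,\Z)<\eta$ on a subset of $X$ of measure at most $2\eta$. This is possible by averaging over $\vartheta$. Outside these \emph{exceptional} sets, all computations described below are exact on $X$.

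We next define a register $G\geq0$ that switches the branch off. By Lemma \ref{lem:margin}, membership in $\mathcal Q$ is expressed by conditions $P_l\leq0$, where the $P_l$ are moderate polynomials in the digits and $P_l\geq1$ whenever a condition fails. Stage $k+1$ computes the $P_l$ and the affine functions that define $P_Q$. Stage $k+2\leq J$ computes
\[
G:=\sum_l\rho(P_l)+\eta^{-1}\sum_{\lambda}\rho(\lambda(x)),
\]
where $\lambda\leq0$ runs through the inequalities that cut $P_Q$ out of $Q$. Outside an exceptional set of measure at most $N^C\eta$, we have $G=0$ on $X$ and $G\geq1$ off $X$.

By Lemma \ref{lem:layer}(ii), all registers other than $G$ are bounded on the whole of $Q_n$ by a power of $N$ that does not depend on $K_2$. The same will hold for the arguments $\zeta$ of the neurons in the last hidden layer. To \emph{gate} such a neuron by $G$ means to replace $\rho(\zeta)$ by $\rho(\zeta-MG)$, where $M$ is moderate and $M\geq\sup_{Q_n}|\zeta|$. The neuron is unchanged if $G=0$, vanishes if $G\geq1$, and always takes values in $[0,M]$. The output is therefore bounded by a power of $N$ independent of $K_2$. For large $K_2$, all exceptional sets together contribute at most $N^{-K}$ to the error in \eqref{eq:goal}, and we ignore them from now on.

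\paragraph{Step 3: localization.}
Let $s_l:=N^{1-l}\min\{t,T/N\}$. For $l=1,\dots,j+1$, stage $k+l$ produces registers $v_l$ such that, on $X$,
\[
y(x)=b_l+s_lv_l,\qquad |v_l|\leq C,
\]
where $b_l$ is a moderate polynomial in the digits known after that stage.

If $t\leq T/N$, take $b_1=0$. Otherwise, let $b_1$ be the value of $y$ at the lower corner of the subcube of side $T/N$ that contains $x$. Since $b_1$ is affine in the new digits, $v_1$ is a sum of admissible terms. Subsequently, put
\[
b_{l+1}:=b_l+s_{l+1}[Nv_l],\qquad v_{l+1}:=Nv_l-[Nv_l].
\]
On $X$ we have $|b_l|\leq Ct$. Within a grid cube, neither $b_l$ nor $v_l$ depends on $x_\nu$.

Write $v:=v_{j+1}$ and $h:=\omega s_{j+1}^2/(tN^2)$. Since $s_{j+1}/N\leq N^{-J}$, estimate \eqref{eq:proj} and Proposition \ref{prop:patches}(ii) give
\begin{equation}\label{eq:budget}
h\sum_{Q\in\mathcal Q}|\widehat P_Q|\leq C\,\omega\,\#\mathcal Q\;T^{n-2}N^{-2J}\lessapprox N^{-2J}.
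\end{equation}

\paragraph{Step 4: even depth.}
Here $J=k+2$. On $X$, the coefficients of degree at least two of $v\mapsto f(b_1+s_1v)$ are at most $C\omega s_1^2/t=ChN^2$. By Lemma \ref{lem:poly}, stage $J$ computes a register $w$ with
\[
|w-(z-f(y))/h|\leq C\quad\text{on }X.
\]
Layer $2J$ consists of the two neurons of $\rho(w+1)-\rho(w)$, gated by $G$. The output lies in $[0,1]$, and it differs from $\chi_E$ only at points of $X$ where $|z-f(y)|\leq Ch$. Since $z-f(y)$ has slope one in $x_\nu$, estimate \eqref{eq:budget} proves \eqref{eq:goal}.

\paragraph{Step 5: odd depth.}
We first bring the quadratic part of $f$ into normal form. The matrix $S:=\frac12D^2g(b_j/t)$ is bounded on $X$, and it is a moderate polynomial in the digits known after stage $k+j=J-2$. By definable choice, there is a bounded definable map that assigns to each symmetric matrix in a given box a factorization $U^\top\Sigma U$, with $\Sigma$ diagonal with entries $\pm1$.

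Apply Lemma \ref{lem:table} to this map, after rescaling, with accuracy $N^{-K_3}$ and exponent $\delta/K_3$. The matrix $S$ takes only moderately many values. So for large $K_3$, one translation of norm at most $N^{-2}$ moves all its values on $X$ out of the exceptional set. Split the branch according to the sign class of the translated matrix and the signs of the approximate entries of $\Sigma$. This gives $\lessapprox1$ sub-branches, whose outputs we add. Their additional conditions are treated by Lemma \ref{lem:margin}, evaluated in stage $J-1$ and added to $G$ in stage $J$. Fix a sub-branch, and restrict $X$ and $E$ to it. Now $\Sigma$ is constant, $U$ is a moderate polynomial in the digits known after stage $J-2$, and on $X$
\[
\|U\|\leq C,\qquad \|U^\top\Sigma U-S\|\leq CN^{-2}.
\]
If $e<d$, pad $U$ with zero rows and $\Sigma$ with ones. Let $q(r)=\sum_i\sigma_ir_i^2$ be the form defined by $\Sigma$.

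Stage $J-1$ also computes $Uv=U(Nv_j-[Nv_j])$, which is a sum of admissible terms. Define the polynomial $f_1$ by
\[
f(b_{j+1}+s_{j+1}v)=h\,q(NUv)+f_1(v).
\]
The quadratic part of the left side has matrix $hN^2\cdot\frac12D^2g(b_{j+1}/t)$, and its higher coefficients are at most $ChN^2s_{j+1}/t$. Since $|b_{j+1}-b_j|\leq Cs_j\leq CtN^{1-j}$, the coefficients of $f_1$ of degree at least two are at most $ChN^{3-j}$. Lemma \ref{lem:poly} provides an approximation $\tilde f_1$ with error $ChN^{1-j}$. With $\iota:=[NUv]$, stage $J$ computes the following sums of admissible terms:
\[
r:=NUv-\iota,\qquad w:=\frac{z-\tilde f_1}{h}-\sum_i\sigma_i\big(2\iota_i(NUv)_i-\iota_i^2\big).
\]
The last sum equals $q(NUv)-q(r)$. Hence, on $X$, we have $r\in[-1,1]^d$ and
\begin{equation}\label{eq:normal}
\Big|\frac{z-f(y)}h-(w-q(r))\Big|\leq CN^{1-j}\leq CN^{-\gamma}.
\end{equation}
Within a grid cube, both $r$ and $w-x_\nu/h$ depend only on $\hat x$. Let $\mu$ be the sum, over $Q\in\mathcal Q$, of the images under $r$ of Lebesgue measure on the projection of $X\cap Q$. For every Borel function $\Theta\geq0$,
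\begin{equation}\label{eq:transfer}
\int_X\Theta(r,w)\,dx\leq h\iint\Theta\,dw\,d\mu(r),\qquad h\,\mu([-1,1]^d)\lessapprox N^{-2J},
\end{equation}
where the second bound is \eqref{eq:budget}.

Take $\Psi$ from Proposition \ref{prop:shallow} for this measure. The narrow layer $2J$ stores $r$, $w$, $G$ and $\rho(\pm w-4d)$. Layer $2J+1$ computes the sum of
\begin{enumerate}[label=(\alph*)]
\item $\Psi(r,w)$, gated by $G+\eta^{-1}\big(\rho(w-4d)+\rho(-w-4d)\big)$,
\item $\rho(N^2(w-4d))-\rho(N^2(w-4d)-1)$, gated by $G$.
\end{enumerate}
By \eqref{eq:transfer}, the points of $X$ with $4d<|w|<4d+\eta$ form another exceptional set. Elsewhere on $X$, the output is $\Psi(r,w)$ for $|w|\leq4d$, zero for $w<-4d$, and one for $w\geq4d+N^{-2}$. In the remaining range it lies in $[0,1]$. Proposition \ref{prop:shallow}, \eqref{eq:normal} and \eqref{eq:transfer} now show that the $p$-th power of the error is $\lessapprox N^{-2J-\gamma}$. This proves \eqref{eq:goal}.

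\paragraph{Step 6: summation.}
Place the networks of all branches in parallel and add their outputs with the coefficients $c_i$. We obtain depth $L$, moderate weights, size at most $CN^{1+c\delta}$ and $L^p$ error at most $CN^{-\alpha(L)/p+c\delta}$. Here $c$ does not depend on $\delta$. Choose $\delta$ small in terms of $\kappa$, and then the least sufficiently large $N$ for which the error bound is below $\eps$. This proves Theorem \ref{thm:upper}. \qed

\section{Optimality of the approximation rates}\label{sec:lower}

\emph{In this section, $q(r)=|r|^2$ and $\chi:=\chi_{\{u>0\}}$.} We start with one hidden layer.

\begin{proposition}\label{prop:lowshallow}
Let $s,\kappa>0$. There is $c>0$ such that, for $W\geq1$, every shallow network $\Psi$ with at most $W$ neurons and weights bounded by $W^s$ satisfies $\|\Psi-\chi\|^p_{L^p(B)}\geq cW^{-\bar\gamma-\kappa}$.
\end{proposition}

\begin{proof}
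We may assume that $W$ is large. For small $\delta>0$, define $\tau$ by $W=\tau^{-1/\bar\gamma+2d\delta}$. It suffices to prove $\|\Psi-\chi\|_{L^p(B)}^p\geq c\tau$.

If the $j$-th neuron depends on $w$, the gradient of its argument is parallel to $(-2a_j,1)$ for some $a_j\in\R^d$. Let $D$ be the set of $a\in[-1,1]^d$ within $\tau^{1-\delta}$ of one of the $a_j$. Then
\begin{equation}\label{eq:D}
|D|\leq C\tau^{d-1/\bar\gamma+d\delta},
\end{equation}
which tends to zero because $\bar\gamma\geq1/d$.

Fix a real $0\neq\beta\in C_c^\infty((-1,1)^d)$ and $\psi\in\mathcal S_0$ with $\int_0^\infty\psi\neq0$. With the functions of Lemma \ref{lem:ridge}, put
\[
\Theta_a:=\beta(r)\phi_{\tau,a}(\ell_a/\tau),\qquad
\Theta:=\beta(r)^2\psi(u/\tau)=\tau^{-d/2}\!\int\Theta_a\,da,\qquad
\Theta_D:=\tau^{-d/2}\!\int_D\Theta_a\,da .
\]
We test $\chi-\Psi$ against $\Theta-\Theta_D$. Inner products are taken over $\R^{d+1}$. We use twice that, if a function $\Gamma$ on $\R$ has a bounded $K$-th antiderivative, then integration by parts gives
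\begin{equation}\label{eq:parts}
\Big|\int\beta_1(r)\,\Gamma\big((2(a-a')\cdot r+b)/\tau\big)\,dr\Big|\leq C_K(\tau/|a-a'|)^K,\qquad \beta_1\in\{\beta,\beta^2\},\ b\in\R.
\end{equation}

\emph{Pairing with $\Psi$.} Functions that are affine in $w$ are orthogonal to $\Theta_a$. Let $a\in[-1,1]^d\setminus D$. Integrating the product of $\Theta_a$ and the $j$-th neuron in $w$ gives a multiple of an integral \eqref{eq:parts}, with $\Gamma=\phi_{\tau,a}^{(-2)}$ and with $|a-a_j|\geq\tau^{1-\delta}$. The pairing is thus at most $C_KW^s\tau^{\delta K}$. For $a\notin[-1,1]^d$, use the last assertion of Lemma \ref{lem:ridge}. Since $K$ is arbitrary, $\langle\Theta-\Theta_D,\Psi\rangle=\mathcal O(\tau^2)$.

\emph{Pairing with $\chi$.} We have $\langle\Theta,\chi\rangle=\tau\int\beta^2\int_0^\infty\psi$, whereas
\[
|\langle\Theta_a,\chi\rangle|=\tau\Big|\int\beta(r)\phi^{(-1)}_{\tau,a}(|r-a|^2/\tau)\,dr\Big|\leq C\tau^{1+d/2}.
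\]
Hence $|\langle\Theta_D,\chi\rangle|\leq C\tau|D|=o(\tau)$. For $r,a\in[-1,1]^d$ and $|w|>4d$, both $|u|$ and $|\ell_a|$ are at least $|w|/4$. So the complement of $B$ contributes $\mathcal O(\tau^2)$ to both pairings. With $1/p+1/p'=1$, we conclude that
\begin{equation}\label{eq:dual}
c\tau\leq\|\chi-\Psi\|_{L^p(B)}\big(\|\Theta\|_{L^{p'}(B)}+\|\Theta_D\|_{L^{p'}(B)}\big).
\end{equation}

\emph{The norms.} Clearly $\|\Theta\|_{L^{p'}(B)}\leq C\tau^{1/p'}$. Applying \eqref{eq:parts} to the correlation of $\phi_{\tau,a}$ and $\phi_{\tau,a'}$ gives $|\langle\Theta_a,\Theta_{a'}\rangle|\leq C\tau(1+|a-a'|/\tau)^{-d-1}$. Therefore
\[
\|\Theta_D\|_2\leq C(\tau|D|)^{1/2},\qquad \|\Theta_D\|_1\leq C\tau^{1-d/2}|D|,\qquad \|\Theta_D\|_\infty\leq C\tau^{-d/2}|D| .
\]
H\"older's inequality gives
\[
\|\Theta_D\|_{L^{p'}(B)}\leq C\begin{cases}(\tau|D|)^{1/2},&p\geq2,\ d\geq2,\\ \tau^{1/p'}|D|^{1/p'}\tau^{1/p-1/2},&p\geq2,\ d=1,\\ \tau^{1/p'}|D|^{1/p}\tau^{d/2-d/p},&p<2.\end{cases}
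\]
In these three cases, $d-1/\bar\gamma$ equals $1-2/p$, $1-p'/2$ and $d-dp/2$, respectively. By \eqref{eq:D}, each bound is at most $C\tau^{1/p'}$. The claim follows from \eqref{eq:dual}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Let $J=\lfloor L/2\rfloor$ and $h:=c_0W^{-J}$, where $c_0>0$ is small. For $\xi\in[-1/4,1/4]^d$, define the affine map
\[
\Xi_\xi(r,w):=\big(\xi+hr,\ (|\xi|^2+2h\,\xi\cdot r+h^2w)/n\big).
\]
It maps $B$ into the interior of $Q_n$, has Jacobian $h^{d+2}/n$, and satisfies $\chi_{A^*}\circ\Xi_\xi=\chi$ on $B$. A given point lies in $\Xi_\xi(B)$ only for $\xi$ in a set of measure at most $(2h)^d$. Hence
\begin{equation}\label{eq:caps}
\|\Phi-\chi_{A^*}\|^p_{L^p(Q_n)}\geq c\,h^2\int_{[-1/4,1/4]^d}\|\Phi\circ\Xi_\xi-\chi\|^p_{L^p(B)}\,d\xi .
\end{equation}
We claim that, for at least half of the parameters $\xi$ in measure, all neurons in the first $2J$ hidden layers are affine on $\Xi_\xi(B)$.

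After deleting neurons without a non-zero outgoing weight, there are at most $W$ hidden neurons. For such a neuron $v$, let $\pi(v)$ be the number of directed paths of hidden neurons that end in $v$ and use non-zero weights. Thus $\pi(v)=1+\sum_{v'\to v}\pi(v')$. A path with $2i$ neurons is determined by $i$ edges, and a path with $2i-1$ neurons by $i-1$ edges and one neuron. The sum of $\pi(v)$ over the first $2J$ layers is therefore at most $2JW^J$.

Let $g_v(\xi)$ be the argument of the neuron $v$ at the point $(\xi,|\xi|^2/n)$. On every line parallel to a coordinate axis, $g_v$ is piecewise polynomial of degree at most two, with at most $3^L\pi(v)$ pieces. This follows by induction over the layers, since $\rho$ at most triples the number of pieces.

Suppose that the property in the claim fails at $\xi$. Take a neuron $v$ that is not affine on $\Xi_\xi(B)$, in the earliest possible layer. Its argument is an affine function $\lambda_0+\lambda\cdot r+\lambda'w$ that takes both signs on $B$. So $|\lambda_0|<\sum_i|\lambda_i|+4d|\lambda'|$. Since $g_v(\xi+hr)=\lambda_0+\lambda\cdot r+\lambda'|r|^2$ for $r\in[-1,1]^d$, there is an index $i$ with
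\[
|g_v(\xi)|<dh\,|\partial_ig_v(\xi)|+2dh^2\,|\partial_i^2g_v(\xi)| .
\]
A univariate polynomial $g$ of degree at most two can satisfy this strict inequality only if it is non-constant, and only within distance $Ch$ of one of its complex roots. Indeed, $|g'/g|\leq2/\Delta$ and $|g''/g|\leq2/\Delta^2$ at distance $\Delta$ from the roots. By Fubini's theorem, the bad parameters have measure at most $Ch\sum_v\pi(v)\leq Cc_0$. This proves the claim.

If $L$ is even, then $\Phi\circ\Xi_\xi$ is affine on $B$ for every good $\xi$. The distance in $L^p(B)$ from $\chi$ to the affine functions is positive, so \eqref{eq:caps} gives (i). If $L$ is odd, then on $B$ the function $\Phi\circ\Xi_\xi$ is affine or is a shallow network with at most $W$ neurons and weights polynomially bounded in $W$. Proposition \ref{prop:lowshallow} and \eqref{eq:caps} give (ii).
\end{proof}

\subsection*{Future work}

The restrictions on $L$ in Theorem \ref{thm:upper} come from the term $T^3$ in Proposition \ref{prop:patches}. For $L\in\{6,8,10\}$, the same proof gives the theorem with $3L/2-6$ in place of $\alpha(L)$. We do not know the optimal exponent at these depths when $n\geq3$. For odd $L$ and $p<2$, our bounds place the contribution of the last layer between $\gamma$ and $\bar\gamma$ without determining it. We also leave open whether the factor $\eps^{-\kappa}$ can be removed.

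\end{document}
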